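# Asymptotically Sharp Error Exponents for Robust Pure Exploration in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget best arm identification when the mean rewards of $n$ arms are within $\gamma$ of a $d$-dimensional linear model. We give a geometric test for which instance-dependent error exponents can be attained. Under Gaussian noise, the exponents of every algorithm pass the test. Conversely, every function that passes is attained within a factor 2, and within a factor tending to 1 where it is small compared with the squared minimum gap. The algorithm behind this is inefficient, but knows neither the instance nor the noise level $\sigma$.

For minimum gap $\Delta$ and $\gamma=s\Delta/\sqrt d$, we find the minimax exponent as $d\to\infty$ with $s$ fixed. In units of $\Delta^2/(2d\sigma^2)$, it tends to $[1-s]_+^2$ on the worst sets of $n\ge d^{3/2}$ arms. It tends to $\mathbb E[|Z|-s]_+^2$, with $Z$ standard normal, for Gaussian features with $n/d\to\infty$ and $\log n=o(d)$. We also prove finite-budget bounds that depend only logarithmically on $n$.

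## 1. Introduction

In fixed-budget pure exploration, a learner makes $T$ noisy pulls of $n$ arms and then names the arm it believes is best. Features in $\mathbb R^d$ can make this much cheaper, but the rewards may deviate from every linear model by some amount $\gamma$.

Alieva, Cutkosky and Das (2021) gave an algorithm that knows neither $\gamma$ nor $\sigma$ and errs with probability at most

$$3\log_2 n\,\exp\left(-\frac{T}{16\sigma^2\log_2 n}\min_{i\ge2}\frac{[\Delta_i-(2+2\sqrt{2h_i})\gamma]_+^2}{h_i}\right).\tag{1}$$

Here $\Delta_i$ is the gap of the $i$th best arm. The quantity $h_i$ has order $\min\{i,d\}$ and levels off at $7d/4$ (we write $d$ for their effective dimension). The bound is vacuous once $\gamma\sqrt d$ exceeds a fixed fraction of the gaps.

We ask which guarantees of this kind are possible. Our contributions are as follows.

- We characterize the attainable instance-dependent exponents within a factor 2, and to first order when they are small compared with the squared minimum gap (Theorems 1 and 8). This covers every arm set, misspecification level and gap profile.
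- We give an explicit finite-budget replacement for (1), again without knowledge of $\gamma$, $\sigma$ or the gaps (Theorem 2). It has no $\log n$ factor in the exponent, and allows the smallest gaps to lie far below $\gamma$. A second finite-budget bound applies to known convex classes of instances (Theorem 3).
- We evaluate the optimal exponent in two cases (Theorem 11).

For minimum gap $\Delta$, $\gamma=s\Delta/\sqrt d$ and large $d$, the exponents compare as follows, in units of $T\Delta^2/(2d\sigma^2)$.

| Guarantee | Exponent |
|---|---|
| Bound (1), $n\gg d$ | $[1-\sqrt{14}\,s]_+^2/(14\log_2 n)$ |
| Optimal on the worst arm set, $n\ge d^{3/2}$ | $[1-s]_+^2$ |
| Optimal on Gaussian features, $n\gg d\gg\log n$ | $\mathbb E[\lvert Z\rvert-s]_+^2$ |

The last expression is positive for every $s$. Typical arm sets therefore have no misspecification threshold at this scale.

### 1.1. Related Work

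**Fixed budget.** Sequential Halving (Karnin et al., 2013) underlies (1). For well-specified linear models, Katz-Samuels et al. (2020) gave geometry-dependent bounds, and Yang and Tan (2022) replaced $\log n$ by $\log d$ in the exponent. Balagopalan et al. (2026) convert fixed-confidence algorithms to fixed-budget ones with logarithmic losses. In general no algorithm has the best exponent on all instances (Degenne, 2023), which is why we describe the whole attainable set.

**Misspecification.** Du et al. (2020) and Lattimore et al. (2020) identified the scale $\gamma\sqrt d$. In the noiseless problem, the latter use nearly $d$ queries when $s<1/\sqrt8$, and prove a lower bound of order $e^{s^2/8}$. They leave a feature-dependent lower bound for maximization open. Camilleri et al. (2021) and Zhu et al. (2022) give further upper bounds. Réda et al. (2021) are asymptotically optimal at fixed confidence with known $\gamma$.

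**Oracle rates.** Our test is the oracle condition of Komiyama et al. (2022), who proved it necessary. The rate they attain is a different one, defined by a limit of multi-batch games. Our contribution is that the static condition is nearly sufficient. For convex model classes, exploration by optimization (Lattimore and György, 2021; Foster et al., 2022) gives related characterizations up to constants and logarithms.

**Techniques.** We combine AdaHedge (de Rooij et al., 2014), capped weights (Warmuth and Kuzmin, 2008) and optimistic updates (Rakhlin and Sridharan, 2013). Affine tests built from nearest points of convex sets follow Goldenshluger et al. (2015). Soft-thresholded regression weights go back to Sacks and Ylvisaker (1978). Our worst-case arms are a variant of Steiner frames (Fickus et al., 2012).

## 2. Problem Setting

There are $n\ge3$ arms with known features $x_1,\dots,x_n\in\mathbb R^d$, $d\ge2$, which form the rows of $X$. Features may repeat and need not span $\mathbb R^d$. Pulling arm $i$ returns $\mu_i$ plus independent, zero-mean, $\sigma$-subgaussian noise. Lower bounds and minimax quantities refer to $N(0,\sigma^2)$ noise.

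Let $\mathcal M$ be the set of $\mu\in\mathbb R^n$ with a unique best arm $\star(\mu)$. The sorted gaps are $0=\Delta_1<\Delta_2\le\dots\le\Delta_n$. Put

$$\gamma(\mu)=\min_\theta\|\mu-X\theta\|_\infty,\qquad \bar\Delta_k=\frac1k\sum_{i\le k}\Delta_i,\qquad H_2(k)=\max_{2\le i\le k}\frac i{\Delta_i^2}.$$

A *design* $w$ is a probability vector on the arms. We write $\langle f,g\rangle_w=\sum_zw_zf_zg_z$ and $\|f\|_w^2=\langle f,f\rangle_w$. An algorithm specifies a strategy for every budget. Its *rate* at $\mu$ is

$$\mathcal E(\mu)=2\sigma^2\liminf_{T\to\infty}-\frac1T\log\mathbb P_\mu[\text{error}].$$

**Definition.** A function $e:\mathcal M\to[0,\infty]$ is *feasible* if, for every $c\in\mathbb R^n$, there are a design $w$ and an arm $j$ such that

$$\|\mu-c\|_w^2\ge e(\mu)\qquad\text{whenever }\star(\mu)\ne j.$$

Consider a class $\mathcal C\subset\mathcal M$ with at least two possible best arms. The largest $\rho$ for which $\rho\mathbf 1_{\mathcal C}$ is feasible is

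$$\rho(\mathcal C)=\inf_c\ \max_{w,j}\ \inf_{\mu\in\mathcal C,\ \star(\mu)\ne j}\|\mu-c\|_w^2.\tag{2}$$

The maximum exists by upper semicontinuity. The basic class is

$$\mathcal C(\gamma,\Delta)=\{\mu:\gamma(\mu)\le\gamma,\ \Delta_2\ge\Delta\},\qquad\Delta>0.$$

Under the uniform design, two of its members with different best arms are at distance at least $\Delta\sqrt{2/n}$. So every subclass has $\rho\ge\Delta^2/(2n)>0$.

Throughout, $C$ denotes universal constants and $\eta_0>0$ is a small universal constant. We assume convex programs are solved exactly. For $\delta\in(0,1)$, set

$$\ell=\log(5/\delta),\qquad\Lambda=(\sqrt\ell+12\sqrt{\log n})^2.$$

## 3. Algorithm and Main Results

All our algorithms first reduce the arms to a short list, and then compare the listed arms directly.

The reduction works with a finite set $I$ of *candidates*, each labelled by an arm. Let $Q_k$ be the set of distributions on $I$ that give each label mass at most $1/k$. Let $\Omega(q)$ be the relative entropy of $q$ from the uniform distribution.

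> **Algorithm 1: Shortlist.**
> Input: candidates $I$, integers $k\ge2$ and $R$, an offset $f\in\mathbb R^I$, a number $L\ge\max\{1,\log|I|\}$, and a scoring rule.
>
> If fewer than $k$ labels occur, return them all. Otherwise set $S_0=0$ and $\lambda_1=0$. For $t=1,\dots,R$:
>
> 1. Choose $q_t\in Q_k$ maximizing $\langle q,S_{t-1}+f\rangle-\lambda_t\Omega(q)$.
> 2. The rule pulls arms and returns scores $g_t\in\mathbb R^I$ with $\langle q_t,g_t\rangle=0$.
> 3. Set $S_t=S_{t-1}+f-\langle q_t,f\rangle\mathbf 1+g_t$.
> 4. Set $\lambda_{t+1}=\lambda_t+m_t(\lambda_t)/L$, where $m_t(\lambda)=\lambda\log\sum_pq_{t,p}e^{g_{t,p}/\lambda}$ and $m_t(0)=\max_pg_{t,p}$.
>
> The value of a label is the largest $S_{R,p}$ among its candidates. Return the $k-1$ labels of largest value.

Our main result is that feasibility nearly suffices for a rate to be attained.

**Theorem 1.** *Let $e$ be feasible. There is an algorithm, depending only on $e$, with $\mathcal E(\mu)\ge e(\mu)/2$ for all $\mu\in\mathcal M$ and all $\sigma$. For each $\eta\in(0,1)$ there is also an algorithm, depending only on $e$ and $\eta$, with*

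$$\mathcal E(\mu)\ge\min\{(1-\eta)e(\mu),\ \eta^2\Delta_2(\mu)^2/8\}\qquad\text{for all }\mu\text{ and }\sigma.$$

The target $e(\mu)$ may depend in any way on the features, the gaps and $\gamma(\mu)$. The proof discretizes $\mathbb R^n$, so the theorem is only asymptotic. The next two results use the linear structure to give finite budgets.

> **Algorithm 2: RobustExploration.**
> Input: $T$, $2\le k\le n$, $\eta\le\eta_0$, and an $(a_1,a_2)$-linear rule (Section 4).
>
> 1. Compute the pilot estimate $\hat\mu$ of Section 4 from $\lfloor\eta T\rfloor$ pulls.
> 2. Run Shortlist for $T-2\lfloor\eta T\rfloor$ steps, with one candidate per arm, $f=\hat\mu$ and $L=\log n$.
> 3. Run Sequential Halving on the list with the remaining budget.

By Lemma 7, every arm set has a linear rule with $a_1=a_2=1+\sqrt{d+1}$.

**Theorem 2.** *Let $\gamma=\gamma(\mu)$, and suppose $\varepsilon=\bar\Delta_k-(2+a_1)\gamma>0$. For every $\delta$, RobustExploration errs with probability at most $\delta$ if*

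$$T\ge\left[(1+C\eta)\frac{2a_2^2(\sigma+3\gamma\sqrt d)^2}{\varepsilon^2}+\frac{C(d+a_2^2)}{\eta^3}\right]\Lambda+\frac{C\log k}{\eta}\Big[k+\sigma^2H_2(k)(\ell+\log\log2k)\Big].$$

To compare with (1), suppose $n\ge8d$ and $\Delta_d>(2+2\sqrt{2d})\gamma$, which (1) needs in order to be nontrivial. Use Lemma 7 with $k=8d$ and $\eta=\eta_0$. Then $\varepsilon\ge\Delta_d/12$ and $H_2(k)\le8H_2(d)$, so the budget is

$$O\Big((d+\sigma^2H_2(d))\log(n/\delta)+\sigma^2H_2(d)\log d\,(\ell+\log\log2d)\Big).$$

Apart from $d\log(n/\delta)$, this is the order that Yang and Tan (2022) obtain without misspecification.

Call a class *convex* if each set $C_i=\{\mu\in\mathcal C:\star(\mu)=i\}$ is closed and convex. The class $\mathcal C(\gamma,\Delta)$ is convex. It remains so under any additional lower bounds on the $\bar\Delta_m$ or upper bounds on the sums $\sum_{i=2}^m\Delta_i^{-2}$.

**Theorem 3.** *Let $\mathcal C\subset\mathcal C(\gamma,\Delta)$ be convex, with $\rho=\rho(\mathcal C)$. Let $k\ge2$, $\eta\le\eta_0$ and $\bar\sigma=\max\{\sigma,\gamma\sqrt d/\eta\}$. An algorithm that knows $\mathcal C$, $\sigma$ and $\delta$ errs with probability at most $\delta$ on $\mathcal C$, using at most*

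$$\left[(1+C\eta)\Big(\frac k{k-1}\Big)^2\frac{2\bar\sigma^2}\rho+\frac{Cd}{\eta^2}+C(k-2)\Big(1+\frac{\sigma^2}{\Delta^2}\Big)\right]\Lambda$$

*pulls. If also $\mathcal C\subset[-\sigma,\sigma]^n$, then $C\sigma^2\Lambda/\rho$ pulls suffice, whatever $\gamma$ is.*

The proofs, in Appendix A, rest on two lemmas. The first says that fewer than $k$ labels can accumulate a large score, whatever the data.

**Lemma 4.** *Shortlist returns the label of $p$ if, for some $\lambda>0$,*

$$S_{R,p}>2\Big(L\lambda+\max_t\|g_t\|_\infty+\sum_tm_t(\lambda)\Big).$$

*In particular, it does so if $S_{R,p}>5(L\sum_t\|g_t\|_\infty^2)^{1/2}$.*

It therefore suffices to control the lower tail of the true candidate's score. This is the source of the sharp constants. Below, $\mathbb E_t$ denotes expectation given the history before step $t$.

**Lemma 5.** *Let $|I|\le n$ and $L=\log n$. Suppose that, for constants $v,b>0$, all scores satisfy*

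$$\mathbb E_t[g_{t,p}^2]\le v^2,\qquad\mathbb E_t[g_{t,p}^2e^{|g_{t,p}|/b}]\le2v^2.\tag{3}$$

*Suppose also that, for a constant $D>0$, one candidate $p$ always satisfies*

$$f_p-\langle q_t,f\rangle+\mathbb E_t[g_{t,p}]\ge\frac D2\Big(1+\frac{\mathbb E_t[g_{t,p}^2]}{v^2}\Big).\tag{4}$$

*If $bD/v^2\le\eta\le1/12$ and $R\ge2v^2\Lambda/((1-6\eta)D)^2$, then the label of $p$ is returned with probability at least $1-3e^{-\ell}$.*

## 4. Choosing and Scoring the Pulls

**The nearest-point rule.** This rule turns feasibility into scores. Its two lemmas here, 6 and 7, are proved in Appendix B.

**Lemma 6.** *Give each candidate $p$ a number $\tau_p>0$ and a nonempty compact convex set $K_p$. Assume all the $K_p$ lie in an $\ell_\infty$ ball $P$ of radius $r>0$. Suppose that for every $c$ there are $w,j$ such that $\|\nu-c\|_w\ge\tau_p$ for all $p$ not labelled $j$ and all $\nu\in K_p$.*

*Then for each $q\in Q_k$ there are a design $w$, a point $c\in P$, vectors $\psi_p\in\mathbb R^n$ and numbers $u_p$ such that:*

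1. *$\sum_pq_pu_p=0$, and $\sum_pq_p\psi_p(z)=0$ whenever $w_z>0$;*
2. *$\|\psi_p\|_w\le1/\tau_p$, $\ \|\psi_p\|_\infty\le2r/\tau_p^2$ and $|u_p|\le2r/\min_{p'}\tau_{p'}$;*
3. *$\langle\psi_p,\mu-c\rangle_w+u_p\ge\frac12(1-1/k)+\frac12\tau_p^2\|\psi_p\|_w^2$ for every $\mu\in K_p$.*

**Linear rules.** Write $\bar x_q=\sum_iq_ix_i$. An *$(a_1,a_2)$-linear rule*, with $a_2\ge1$, assigns to each $q\in Q_k$ a design $w$ and vectors $\kappa_1,\dots,\kappa_n\in\mathbb R^n$ such that

$$\sum_zw_z\kappa_i(z)x_z=x_i-\bar x_q,\qquad\sum_iq_i\kappa_i=0,$$

$$\sum_zw_z|\kappa_i(z)|\le a_1,\qquad\|\kappa_i\|_w\le a_2,\qquad\|\kappa_i\|_\infty\le3a_2^2.$$

The rule pulls one arm $z\sim w$, observes $y$, and returns the scores $g_i=\kappa_i(z)(y-\hat\mu_z)$.

**Lemma 7.** *Every arm set has a linear rule with $a_1=a_2=1+\sqrt{d+1}$. Its design is the solution of a convex program.*

**The pilot estimate.** We use the theorem of Kiefer and Wolfowitz (1960) with the rounding of Allen-Zhu et al. (2017). For $N\ge45d$, these give at most $N$ pulls that span the features and whose Gram matrix $V$ satisfies $x_i^\top V^\dagger x_i\le4d/N$ for all $i$.

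Let $\hat\mu=X\hat\theta$ be the least-squares fit to these pulls. Each $\hat\mu_i$ weights the rewards by a vector of squared Euclidean norm at most $4d/N$, and hence of $\ell_1$ norm at most $2\sqrt d$. A subgaussian union bound shows that, if $N\ge45d\Lambda/\eta^2$, then with probability at least $1-e^{-\ell}$,

$$\|\hat\mu-\mu\|_\infty\le3\gamma(\mu)\sqrt d+\eta\sigma.\tag{5}$$

## 5. Lower Bounds

Part (a) below is the oracle bound of Komiyama et al. (2022), stated for arbitrary rate functions. Our proof, in Appendix C, also gives the finite-budget form (b).

**Theorem 8.** *Assume $N(0,\sigma^2)$ noise.*

*(a) The rate function of every algorithm is feasible.*

*(b) If a strategy with budget $T$ errs with probability at most $\delta$ throughout $\mathcal C$, then*

$$T\ge\frac{2\sigma^2}{\rho(\mathcal C)}\Big[\sqrt{\log(1/\delta)}-\sqrt{\log n}\Big]_+^2.$$

Let $\mathcal E^*(\mathcal C)$ be the supremum over algorithms of $\inf_{\mu\in\mathcal C}\mathcal E(\mu)$.

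**Corollary 9.** *For every arm set and every class $\mathcal C\subset\mathcal C(\gamma,\Delta)$,*

$$\max\{1/2,\ 1-3\sqrt\rho/\Delta\}\,\rho\le\mathcal E^*(\mathcal C)\le\rho.$$

*For convex classes, the minimax budget is $(2+o(1))\sigma^2\log(1/\delta)/\rho$ along any sequence of problems with*

$$\rho=o(\Delta^2),\qquad d(\rho+\gamma^2)=o(\sigma^2),\qquad\log n=o(\log(1/\delta)).$$

*Proof.* Apply Theorem 1 to $\rho\mathbf 1_{\mathcal C}$, taking $\eta=3\sqrt\rho/\Delta$ when this is below 1. Theorem 8(a) gives the upper bound. For the budget, combine Theorems 3 and 8(b), letting $k\to\infty$ and $\eta\to0$ slowly. ∎

The two sides of these bounds use the same features, the same gap constraints and the same $\gamma$.

## 6. Explicit Exponents

Theorem 2 supplies explicit feasible functions.

**Lemma 10.** *In the notation of Theorem 2, the following function is feasible, where $e(\mu)=0$ if $\varepsilon\le0$:*

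$$e(\mu)=\left[(1+C\eta)\frac{a_2^2}{\varepsilon^2}+\frac{C}{\eta}H_2(k)\log k\right]^{-1}.$$

*Proof.* Let $\mathcal E_\sigma$ be the rate of RobustExploration under $N(0,\sigma^2)$ noise. Theorem 2 gives $\liminf_{\sigma\to\infty}\mathcal E_\sigma(\mu)\ge e(\mu)$ for each $\mu$. Each $\mathcal E_\sigma$ is feasible by Theorem 8. For a given $c$, take a convergent subsequence of the corresponding pairs $(w,j)$ as $\sigma\to\infty$. Its limit works for $e$. ∎

In the next two cases these functions are optimal to first order.

**Theorem 11.** *Fix $s\ge0$, let $d\to\infty$, and write $\mathcal E^*=\mathcal E^*(\mathcal C(s\Delta/\sqrt d,\Delta))$.*

*(a) If $n\ge d^{3/2}$, then the infimum of $d\mathcal E^*/\Delta^2$ over arm sets tends to $[1-s]_+^2$. On every arm set, one algorithm that knows none of $s,\Delta,\sigma$ has rate at least $([1-s]_+^2-o(1))\Delta^2/d$ on this class.*

*(b) If the $x_i$ are independent $N(0,I_d)$ vectors, $n/d\to\infty$ and $\log n=o(d)$, then $d\mathcal E^*/\Delta^2\to\mathbb E[|Z|-s]_+^2$ in probability.*

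*The same limits hold for $d\rho/\Delta^2$.*

The proof is in Appendix D. In (b), the misspecification may be chosen adversarially after the features are drawn.

The explicit algorithm also reaches these values when the noise dominates the gaps. Suppose $\Delta=o(\sigma)$ and $\log n=o(\log(1/\delta))$, with $s<1$ in case (a). Take $k=\lceil\sqrt d\rceil$ and the rules used in Appendix D. By Theorems 2 and 8(b), RobustExploration then needs at most $1+C\eta+o(1)$ times the corresponding minimax budget.

## 7. Conclusion

A static design condition determines the attainable exponents of robust pure exploration within a factor 2. The factor tends to 1 when the exponent is small compared with the squared minimum gap. We do not know whether 2 is the best general factor, or whether $\rho$ can be computed efficiently. We have also not determined the sharp budget when $\log(1/\delta)$ is comparable to $\log n$.

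## A. Deferred Proofs for Section 3

**Proof of Lemma 4.** Let

$$\Phi_\lambda(S)=\max_{q\in Q_k}\{\langle q,S\rangle-\lambda\Omega(q)\}.$$

This is nonincreasing in $\lambda$, since $0\le\Omega\le L$. Each $m_t$ is nonincreasing and takes values in $[0,\|g_t\|_\infty]$.

Put $S'=S_{t-1}+f-\langle q_t,f\rangle\mathbf 1$. The distribution $q_t$ attains $\Phi_{\lambda_t}(S')$, so

$$\Phi_{\lambda_t}(S')=\langle q_t,S_{t-1}\rangle-\lambda_t\Omega(q_t)\le\Phi_{\lambda_t}(S_{t-1}).$$

If $\lambda_t>0$, then $q_t$ has full support, because some member of $Q_k$ does. First-order optimality gives, for every $q\in Q_k$,

$$\langle q,S'\rangle-\lambda_t\Omega(q)\le\Phi_{\lambda_t}(S')-\lambda_t\mathrm{KL}(q\|q_t).$$

The Gibbs variational formula gives $\langle q,g_t\rangle-\lambda_t\mathrm{KL}(q\|q_t)\le m_t(\lambda_t)$. Hence

$$\Phi_{\lambda_t}(S_t)\le\Phi_{\lambda_t}(S_{t-1})+m_t(\lambda_t).$$

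This inequality is immediate when $\lambda_t=0$. Summing over $t$ yields $\Phi_{\lambda_{R+1}}(S_R)\le L\lambda_{R+1}$.

Now take $q$ uniform on the best candidates of the top $k$ labels. It follows that the $k$th largest value is at most $2L\lambda_{R+1}$. Splitting the sum at the last $t\le R$ with $\lambda_t<\lambda$ gives

$$L\lambda_{R+1}=\sum_tm_t(\lambda_t)\le L\lambda+\max_t\|g_t\|_\infty+\sum_tm_t(\lambda).$$

This proves the first claim. For the second, use Hoeffding's bound $m_t(\lambda)\le\|g_t\|_\infty^2/(2\lambda)$ and optimize over $\lambda$. ∎

**Proof of Lemma 5.** Take $\lambda=b+v\sqrt{2R/L}$. We prove three bounds, each of which fails with probability at most $e^{-\ell}$.

*The largest score.* By (3), $\mathbb P[|g_{t,p}|>x]\le2v^2x^{-2}e^{-x/b}$. A union bound gives

$$\max_t\|g_t\|_\infty\le v\sqrt{2R}+b(\ell+L).$$

*The sum of the $m_t$.* For real $x$ we have $0\le\log(e^x-x)\le\min\{x^2,|x|\}$. Since $e^y\le1+ye^y$, it follows that $(e^x-x)^a\le1+ax^2e^{a|x|}$ for $a\ge1$. Take $a=\lambda/b$. Using $\langle q_t,g_t\rangle=0$ and Jensen's inequality,

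$$e^{m_t(\lambda)/b}=\Big(\sum_pq_{t,p}\big(e^{g_{t,p}/\lambda}-g_{t,p}/\lambda\big)\Big)^{a}\le1+\frac1{\lambda b}\sum_pq_{t,p}g_{t,p}^2e^{|g_{t,p}|/b}.$$

Thus $\mathbb E_te^{m_t(\lambda)/b}\le e^{2v^2/(\lambda b)}$, and Markov's inequality gives $\sum_tm_t(\lambda)\le2Rv^2/\lambda+b\ell$.

On these two events, the threshold in Lemma 4 is at most $6v\sqrt{2RL}+4b(\ell+L)$.

*The distinguished candidate.* Let $\alpha=D/v^2$ and $g=g_{t,p}$. Since $\alpha b\le\eta$, convexity and (3) give

$$\mathbb E_t[g^2e^{\alpha|g|}]\le\mathbb E_tg^2+2\eta v^2.$$

Combine this with $e^{-\alpha g}\le1-\alpha g+\frac12\alpha^2g^2e^{\alpha|g|}$ and (4). We obtain

$$\log\mathbb E_te^{-\alpha(S_{t,p}-S_{t-1,p})}\le-(1-2\eta)\alpha D/2.$$

Put $y^2=RD^2/(2v^2)$. Markov's inequality gives $\alpha S_{R,p}\ge(1-2\eta)y^2-\ell$.

The threshold, multiplied by $\alpha$, is at most $12y\sqrt L+4\eta(\ell+L)$. By assumption, $(1-6\eta)y\ge\sqrt\ell+12\sqrt L$. Hence $(1-6\eta)y^2\ge\ell+12y\sqrt L$ and $y^2>\ell+L$. So $S_{R,p}$ exceeds the threshold. ∎

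**Proof of Theorem 1.** Fix $k\ge2$ and an integer $m\ge5$. Let

$$\mathcal M_m=\{\mu\in\mathcal M:\|\mu\|_\infty\le m,\ e(\mu)\ge m^{-2}\}.$$

*Candidates.* Cover $P=[-m,m]^n$ by closed subcubes of side $m^{-2}$. Create a candidate $p=(K_p,i)$, labelled $i$, whenever the subcube $K_p$ contains some $\mu\in\mathcal M_m$ with best arm $i$. Set

$$\tau_p=(1-1/m)\sup\min\{\sqrt{e(\mu)},m\}\in[1/(2m),m],$$

where the supremum is over those $\mu$.

Given $c$, take $(w,j)$ from the feasibility of $e$. If $i\ne j$, then every such $\mu$ and every $\nu\in K_p$ satisfy

$$\|\nu-c\|_w\ge\sqrt{e(\mu)}-m^{-2}\ge(1-1/m)\sqrt{e(\mu)}.$$

So Lemma 6 applies with $r=m$.

*Scores.* Run Shortlist with $f=0$ and $R=\lceil55^2m^6L\rceil$. At each step, apply Lemma 6 to $q_t$ and pull arm $z$ exactly $\lceil Nw_z\rceil$ times, where $N$ is chosen below. With $\bar y_z$ the sample means, return

$$g_{t,p}=\langle\psi_p,\bar y-c\rangle_w+u_p.$$

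By part 1 of the lemma, $\langle q_t,g_t\rangle=0$.

Fix $\mu\in\mathcal M_m$. By part 2, $|\mathbb E_tg_{t,p}|\le8m^2$. The centred score $\zeta_{t,p}$ is conditionally subgaussian, with variance proxy $\sigma^2\|\psi_p\|_w^2/N\le4m^2\sigma^2/N$. Therefore

$$\mathbb E_t\exp\Big(\frac{N\|\zeta_t\|_\infty^2}{16m^2\sigma^2}\Big)\le2|I|,\qquad\mathbb P\Big[\sum_t\|\zeta_t\|_\infty^2>8m^4R\Big]\le(2|I|)^Re^{-RNm^2/(2\sigma^2)}.$$

Outside this event, $\sum_t\|g_t\|_\infty^2\le121m^4R$. The second threshold in Lemma 4 is then at most $R/m$.

*The true candidate.* Let $p$ have label $\star(\mu)$ and $\mu\in K_p$. Put $\alpha=N\tau_p^2/\sigma^2$. The last term in part 3 of Lemma 6 exactly cancels the subgaussian term in the moment generating function. So

$$\mathbb E_te^{-\alpha g_{t,p}}\le e^{-\alpha(1-1/k)/2},\qquad\mathbb P[S_{R,p}\le R/m]\le\exp\Big(-\frac{RN\tau_p^2}{2\sigma^2}\Big(1-\frac1k-\frac2m\Big)\Big).$$

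Hence the list misses $\star(\mu)$ with probability at most

$$\big(1+(2|I|)^R\big)\exp\Big(-\frac{RN}{2\sigma^2}\Big(1-\frac1m\Big)^2\Big(1-\frac1k-\frac2m\Big)\min\{e(\mu),m^2\}\Big).$$

*The limit.* With budget $T'$, take $N=\lfloor T'/R\rfloor-n$. Let $m$ grow with $T'$ slowly enough that $R(n+L)=o(T')$. None of these choices involves $\mu$ or $\sigma$. Every $\mu$ with $e(\mu)>0$ eventually lies in $\mathcal M_m$, so the list has rate at least $(1-1/k)e(\mu)$.

Taking $k=2$ proves the first claim. For the second, take $k=\lceil2/\eta\rceil$ and reserve $\eta T/2$ pulls. Spread them equally over the at most $2/\eta$ listed arms, and return the arm with the best sample mean. The first stage has rate at least $(1-\eta/2)^2e(\mu)\ge(1-\eta)e(\mu)$. With $N'$ pulls of each arm, the comparison fails with probability at most $k\exp(-N'\Delta_2^2/(4\sigma^2))$. Its rate is therefore at least $\eta^2\Delta_2^2/8$. ∎

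For the finite-budget theorems we need to check (3) for scores built from a single pull.

**Lemma 12.** *Pull $z\sim w$, observe $y$, and let $g=\psi(z)(y-c_z)+u$. Suppose $\|\psi\|_w\le B$ and $\|\psi\|_\infty\le MB$ with $M\ge1$. If $v\ge B(\sigma+\|\mu-c\|_\infty)+|u|$, then (3) holds with $b=C_0Mv$, for a universal constant $C_0\ge1$.*

*Proof.* Rescale so that $B=1$. The noise $\zeta$ has variance at most $\sigma^2$, so the triangle inequality gives $\mathbb Eg^2\le v^2$. Also $|g|\le(1+|\psi(z)|)(|\zeta|+v)$ and $\sigma\le v$. Thus

$$\mathbb E[g^2e^{|g|/(Mv)}]\le4\max_z\mathbb E\big[(|\zeta|+v)^2e^{2(|\zeta|+v)/v}\,\big|\,z\big]\le C_0v^2.$$

By convexity of the exponential, replacing $Mv$ with $C_0Mv$ lowers this expectation to at most $(1-1/C_0)v^2+v^2\le2v^2$. ∎

We set $\eta_0=1/(96C_0)$.

**Proof of Theorem 2.** The budget is large enough for (5) to apply. Condition on a pilot satisfying it, and put $r=3\gamma\sqrt d+\eta\sigma$. Write $\mu=X\theta+\xi$ with $\|\xi\|_\infty=\gamma$.

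Since $\hat\mu$ is linear in the features, the left side of (4) for the best arm equals

$$\langle\kappa_\star,\mu\rangle_w=\langle x_\star-\bar x_q,\theta\rangle+\langle\kappa_\star,\xi\rangle_w\ge\mu_\star-\langle q,\mu\rangle-(2+a_1)\gamma\ge\varepsilon.$$

The last step uses $q_i\le1/k$.

Apply Lemma 12 with $B=a_2$, $M=3a_2$ and $v=a_2\max\{\sigma+r,\varepsilon/\eta\}$. Then (4) holds with $D=\varepsilon$, and $bD/v^2\le3C_0\eta$. By Lemma 5, the list contains the best arm with probability at least $1-3e^{-\ell}$ once

$$R\ge(1+C\eta)\,2a_2^2\Big(\frac{(\sigma+r)^2}{\varepsilon^2}+\frac1{\eta^2}\Big)\Lambda.$$

This holds because $R\ge(1-2\eta)T$.

On at most $k$ arms, Sequential Halving with budget $T'\ge Ck\log k$ errs with probability at most

$$C\log k\,\exp\big(-T'/(C\sigma^2H_2(k)\log k)\big)$$

(Karnin et al., 2013; Lattimore and Szepesvári, 2020, Chapter 33). The original $H_2(k)$ applies because sorted gaps can only increase on a sublist containing the best arm. Our budget makes this error at most $e^{-\ell}$. The total failure probability is at most $5e^{-\ell}=\delta$. ∎

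**Proof of Theorem 3.** Run the pilot with $\lceil45d\Lambda/\eta^2\rceil$ pulls, and condition on (5). Then $\mu$ lies in the $\ell_\infty$ ball $P$ of radius $r=4\eta\bar\sigma$ around $\hat\mu$.

The candidates are the arms $i$ with $K_i=C_i\cap P\ne\emptyset$. We may assume there are at least $k$ of them. By (2), Lemma 6 applies with every $\tau_i$ equal to $\tau=\sqrt\rho$. Taking $c=\hat\mu$ in (2) also shows that $\tau\le r$.

Run Shortlist with $f=0$. At each step, pull $z\sim w$ and return $g_i=\psi_i(z)(y-c_z)+u_i$. Lemma 12 applies with

$$B=1/\tau,\qquad M=2r/\tau,\qquad v=(\bar\sigma+4r)/\tau.$$

Let $x=\tau\|\psi_\star\|_w\le1$. The triangle inequality gives $(\mathbb E_tg_\star^2)^{1/2}\le v\min\{1,x+16\eta\}$. Hence $\mathbb E_tg_\star^2/v^2\le x^2+32\eta$. Part 3 of Lemma 6 gives $\mathbb E_tg_\star\ge\frac12(1-1/k)(1+x^2)$. So (4) holds with

$$D=\frac{1-1/k}{1+32\eta},\qquad\frac{bD}{v^2}\le8C_0\eta.$$

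Lemma 5 now gives the first term of the budget. If $k>2$, finish by pulling each listed arm $\lceil4\sigma^2(\ell+\log n)/\Delta^2\rceil$ times and returning the best sample mean. The total failure probability is at most $5e^{-\ell}$.

If $\mathcal C\subset[-\sigma,\sigma]^n$, omit the pilot and use this cube as $P$. The same argument applies with $k=2$, $\eta=\eta_0$ and $\bar\sigma=\sigma/(4\eta_0)$. ∎

## B. Deferred Proofs for Section 4

**Proof of Lemma 6.** Let $h$ be the Huber function: $h(x)=x^2/2$ for $0\le x\le1$, and $h(x)=x-1/2$ for $x\ge1$. For $c\in P$ and $\nu_p\in K_p$, define

$$F(c,\nu;w)=\sum_pq_p\,h(\omega_p),\qquad\omega_p=\|\nu_p-c\|_w/\tau_p.$$

This function is continuous and convex in $(c,\nu)$. It is concave in $w$, since $y\mapsto h(\sqrt y)$ is concave. So it has a saddle point. The hypothesis and the cap on label masses show that the saddle value satisfies $F\ge\frac12(1-1/k)$.

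Fix a saddle point. When $q_p>0$, the point $\nu_p$ is nearest to $c$ in $K_p$ under $\|\cdot\|_w$. When $q_p=0$, choose it to be nearest. Set

$$\psi_p=\frac{\nu_p-c}{\tau_p^2\max\{1,\omega_p\}},\qquad u_p=F-h(\omega_p).$$

Then $\sum_pq_pu_p=0$ and $\tau_p\|\psi_p\|_w=\min\{1,\omega_p\}$. Part 2 follows, since $\|\nu_p-c\|_\infty\le2r$ and $0\le h(\omega_p)\le\omega_p$.

The derivative of $F$ in $c_z$ is $-w_z\sum_pq_p\psi_p(z)$. It vanishes when $c_z$ is interior. At the upper endpoint, all $\psi_p(z)\le0$, so the derivative is nonnegative, while optimality forces it to be nonpositive. The lower endpoint is symmetric. This proves part 1.

Finally, the nearest-point property gives $\langle\psi_p,\mu-\nu_p\rangle_w\ge0$ for $\mu\in K_p$. Hence

$$\langle\psi_p,\mu-c\rangle_w\ge\omega_p\min\{1,\omega_p\}=h(\omega_p)+\tfrac12\min\{1,\omega_p\}^2.$$

Adding $u_p$ proves part 3. ∎

**Proof of Lemma 7.** Let $a=1+\sqrt{d+1}$ and $A(w)=\sum_zw_zx_zx_z^\top$. For any distribution $p$ on the arms, take $w=(1-t)p+tq$ with $t=1/a$. By Cauchy–Schwarz,

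$$\langle\bar x_p-\bar x_q,\theta\rangle^2\le\Big(\frac1{1-t}+\frac1t\Big)\theta^\top A(w)\theta\qquad\text{for all }\theta.$$

Fix $\epsilon>0$, and use the norm defined by $(A(w)+\epsilon I)^{-1}$. Since $A(w)\succeq(1-t)A(p)$,

$$\sum_ip_i\|x_i-\bar x_q\|^2=\sum_ip_i\|x_i-\bar x_p\|^2+\|\bar x_p-\bar x_q\|^2\le\frac{d+1}{1-t}+\frac1t=a^2.$$

The left side is convex in $w$ and linear in $p$. By the minimax theorem, a single $w$ makes $\|x_i-\bar x_q\|\le a$ for all $i$. Let $\epsilon\to0$ along a convergent subsequence. The limiting matrix $A=A(w)$ satisfies

$$(x_i-\bar x_q)(x_i-\bar x_q)^\top\preceq a^2A\qquad\text{for every }i,$$

which is a convex condition on $w$.

Put $\kappa_i(z)=(x_i-\bar x_q)^\top A^\dagger x_z$. Both identities in the definition of a linear rule hold, and $\sum_zw_z|\kappa_i(z)|\le\|\kappa_i\|_w\le a$. Finally,

$$\|x_z\|_{A^\dagger}\le\|x_z-\bar x_w\|_{A^\dagger}+\|\bar x_w\|_{A^\dagger}\le2a+1,$$

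so $|\kappa_i(z)|\le3a^2$. ∎

## C. Proof of Theorem 8

We may assume the strategy uses all $T$ pulls. Fix $c$, and run the strategy on the mean vector $c$. Some arm $j$ is output with probability at least $1/n$. Call this event $A$, and let $w$ be the expected empirical allocation conditional on $A$.

For any $\mu$, put $f=\mu-c$ and

$$V=\sigma^{-2}\sum_tf_{z_t}^2,\qquad W=\sigma^{-2}\sum_tf_{z_t}(y_t-c_{z_t}).$$

The likelihood ratio of $\mu$ to $c$ is $e^{W-V/2}$, and $\bar V=\mathbb E_c[V\mid A]=T\|f\|_w^2/\sigma^2$.

For each $\alpha>0$ we have $\mathbb E_ce^{-\alpha W-\alpha^2V/2}=1$. Restrict to $A$, apply Jensen's inequality and optimize over $\alpha$. This gives $\mathbb E_c[W\mid A]\ge-\sqrt{2\bar V\log n}$. A second application of Jensen's inequality gives

$$\mathbb P_\mu[A]\ge\frac1n\exp\Big(-\sqrt{2\bar V\log n}-\frac{\bar V}2\Big)=\exp\left(-\left(\sqrt{\frac{T\|\mu-c\|_w^2}{2\sigma^2}}+\sqrt{\log n}\right)^2\right).\tag{6}$$

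The pair $(w,j)$ does not depend on $\mu$, and $A$ is an error whenever $\star(\mu)\ne j$.

For (b), minimize $\|\mu-c\|_w$ in (6) over $\mu\in\mathcal C$ with $\star(\mu)\ne j$. Then take the infimum over $c$ in (2).

For (a), pass to a subsequence of budgets on which $j$ is constant and $w$ converges. By (6), the limit satisfies $\mathcal E(\mu)\le\|\mu-c\|_w^2$ for all $\mu$ with $\star(\mu)\ne j$. ∎

## D. Proof of Theorem 11

Let $\gamma=s\Delta/\sqrt d$, $k=\lceil\sqrt d\rceil$ and $\eta=d^{-1/4}$. We first give general bounds in both directions.

**Lower bound.** On $\mathcal C(\gamma,\Delta)$ we have $\bar\Delta_k\ge(1-o(1))\Delta$ and $\eta^{-1}H_2(k)\log k=o(d/\Delta^2)$. Suppose a linear rule has $a_1/\sqrt d\to A_1$ and $a_2/\sqrt d\to A_2>0$, with $sA_1<1$. Then Lemma 10 gives a feasible $e$ that is at least

$$(1-o(1))\frac{\Delta^2}d\Big(\frac{1-sA_1}{A_2}\Big)^2\tag{7}$$

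throughout the class. Since $\eta^2\Delta^2/8\gg\Delta^2/d$, Theorem 1 attains (7).

**Upper bound.** Suppose $N\ge2$ of the arms have vectors $\theta_j$ with $\langle\theta_j,x_j\rangle=1$ and $|\langle\theta_j,x_z\rangle|\le\chi<1$ for all $z\ne j$. Put $\Delta'=\Delta/(1-\chi)$.

Form $\mu^j$ from $\Delta'X\theta_j$ by moving each coordinate other than $j$ toward zero by $\gamma$, stopping at zero. Then $\mu^j\in\mathcal C(\gamma,\Delta)$, and its best arm is $j$. Take $c=0$ in (2) and bound the minimum by an average. This gives

$$\mathcal E^*\le\rho\le\frac1{N-1}\Big(\Delta'^2+\max_z\sum_{j\ne z}\big[\Delta'|\langle\theta_j,x_z\rangle|-\gamma\big]_+^2\Big).\tag{8}$$

**Part (a).** Lemma 7 has $A_1=A_2=1$, so (7) gives the lower bound. The resulting function $e$ does not involve $s$, $\Delta$ or $\sigma$, so neither does the algorithm.

For the upper bound, let $p$ be the largest prime at most $\sqrt d$. The prime number theorem gives $p\sim\sqrt d$. For each $(a,b,t)\in\mathbb F_p^3$, define a vector indexed by $\mathbb F_p^2$. Its entry at $(u,au+b)$ is the Legendre symbol of $u+t$ divided by $\sqrt{p-1}$, and its other entries are zero.

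These are $N=p^3$ unit vectors. Distinct shifts of the Legendre symbol have inner product $-1$, and distinct lines share at most one point. So we may take $\theta_j=x_j$ and $\chi=1/(p-1)$. Pad with zero coordinates and zero arms. Then (8) gives $d\rho/\Delta^2\le[1-s]_+^2+o(1)$.

**Part (b).** Let $\phi(x)=\operatorname{sign}(x)[|x|-s]_+$, and put

$$\Psi=\mathbb E\phi(Z)^2,\qquad\alpha=\mathbb E|\phi(Z)|,\qquad\beta=\mathbb E[Z\phi(Z)]=\Psi+s\alpha.$$

Let $w$ be uniform and $u_i=x_i/\|x_i\|$. Set $Z_i(z)=\langle u_i,x_z\rangle$ for $z\ne i$, and $Z_i(i)=0$. Let $\varphi_i=\phi(Z_i)$. Given $x_i$, the variables $Z_i(z)$ with $z\ne i$ are independent standard normals.

With probability tending to one, the following hold uniformly over $i\ne j$.

1. We have $\|x_i\|\sim\sqrt d$, $\ |Z_i(j)|\le3\sqrt{\log n}=o(\sqrt d)$ and $\|A(w)-I\|=o(1)$. These are standard Gaussian bounds.

2. We have $\|Z_i\|_w^2\to1$, $\ \|\varphi_i\|_w^2\to\Psi$, $\ \sum_zw_z|\varphi_i(z)|\to\alpha$, $\ \langle\varphi_i,Z_i\rangle_w\to\beta$ and $\langle\varphi_i,\varphi_j\rangle_w\to0$. Each is an average of conditionally independent subexponential variables, so Bernstein's inequality and a union bound apply. For the last one, condition on $x_i$ and $x_j$. Its mean is at most $2|\langle u_i,u_j\rangle|=o(1)$ in absolute value, because $\phi$ is odd and 1-Lipschitz.

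3. The vector $r_i=\sum_zw_z\varphi_i(z)x_z-\beta u_i$ has norm $o(1)$. Its component along $u_i$ is controlled by item 2. Given $x_i$ and $Z_i$, its orthogonal component is centred Gaussian with covariance at most $\|\varphi_i\|_w^2I/n$. That component therefore has norm $O(\sqrt{d/n})$.

For the upper bound, use (8) with $N=n$ and $\theta_j=x_j/\|x_j\|^2$. Item 1 gives $\chi=o(1)$ and

$$\Delta'\langle\theta_j,x_z\rangle=(1+o(1))\,\Delta Z_z(j)/\sqrt d\qquad(z\ne j).$$

Item 2 then gives $d\rho/\Delta^2\le\Psi+o(1)$.

For the lower bound, define

$$\tilde\kappa_i(z)=\frac{\|x_i\|}\beta\big(\varphi_i(z)-r_i^\top A(w)^{-1}x_z\big),\qquad\kappa_i=\tilde\kappa_i-\sum_jq_j\tilde\kappa_j.$$

We have $\sum_zw_z\tilde\kappa_i(z)x_z=x_i$ exactly, so both identities of a linear rule hold. Items 1–3 give

$$\|\tilde\kappa_i-\sqrt d\,\varphi_i/\beta\|_w=o(\sqrt d),\qquad\|\tilde\kappa_i\|_\infty=o(d).$$

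For $q\in Q_k$, item 2 also gives $\|\sum_jq_j\varphi_j\|_w^2\le\Psi/k+o(1)=o(1)$.

This is therefore a linear rule with $A_1=\alpha/\beta$ and $A_2=\sqrt\Psi/\beta$. Since $\beta-s\alpha=\Psi$, the bound (7) equals $(1-o(1))\Psi\Delta^2/d$. ∎
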